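# A SHORT PROOF OF THE TOPOLOGICAL CRITERION FOR HYPOTHESIS TESTING

Claude

*Autonomous unpublished manuscript*

We give a short proof of the Dembo–Peres criterion for testing the mean of i.i.d. observations in $\mathbb R^d$ with almost surely finitely many errors. Two sets of means can be told apart iff they lie in disjoint $F_\sigma$-sets, when a finite moment of order $p>1$ is assumed, and iff they lie in disjoint open sets, when only a first moment is assumed. We deduce this from their criterion for general families of laws, which we also reprove. We further show that in the necessity half of the latter, the assumption of $L^p$ densities, $p>1$, cannot be reduced to absolute continuity.

*Keywords and phrases.* Hypothesis testing, moment conditions, Baire category.

## 1. Introduction.

Imagine that you watch an i.i.d. sequence $X_1,X_2,\dots$ and must say, after each observation, whether its mean is zero. You may change your mind, but almost surely you must be wrong only finitely often. If the variance is known to be finite, you can succeed. If only the mean is known to exist, you cannot. Dembo and Peres [5], continuing work of Cover [4] and of Kulkarni and Zeitouni [7], determined exactly which questions about the mean can be settled under each assumption.

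Their paper contains two theorems, one on means and one on general families of laws, with separate probabilistic proofs. The point of this note is that the first follows from the second by two short topological lemmas, and that the second needs only a variance bound, regularity of Lebesgue measure and Hölder's inequality. Both theorems are recalled in the next section, where earlier proofs are also discussed. The lemmas occupy Section 3, and the proofs are completed in Section 4. Section 5 contains extensions and a negative answer to the question with which [5] ends.

## 2. Statement of results.

Let $M$ be the space of Borel probability measures on $\mathbb R^d$, with the topology of weak convergence. An $F_\sigma$-set is a countable union of closed sets.

**DEFINITION.** Families $H_0,H_1\subset M$ are *discernible* if there are Borel tests $f_n:(\mathbb R^d)^n\to\{0,1\}$ such that $f_n(X_1,\dots,X_n)\to j$ almost surely whenever the $X_i$ are i.i.d. with a law in $H_j$, $j=0,1$.

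For $A\subset\mathbb R^d$, let $H(A,p)$ consist of the laws with finite $p$-th moment whose mean lies in $A$.

**THEOREM 1** ([5]). *Let $A_0,A_1\subset\mathbb R^d$.*

(i) *Let $p>1$. Then $H(A_0,p)$ and $H(A_1,p)$ are discernible iff $A_0$ and $A_1$ lie in disjoint $F_\sigma$-sets.*

(ii) *$H(A_0,1)$ and $H(A_1,1)$ are discernible iff $A_0$ and $A_1$ lie in disjoint open sets.*

**THEOREM 2** ([5]). *Let $H_0,H_1\subset M$.*

(i) *If $H_0$ and $H_1$ lie in disjoint $F_\sigma$-subsets of $M$, they are discernible.*

(ii) *If they are discernible, and each $\mu\in H_0\cup H_1$ has a Lebesgue density in $L^p(\mathbb R^d)$ for some $p=p(\mu)>1$, then they lie in disjoint $F_\sigma$-subsets of $M$.*

In [5], Theorem 1 rests on Marcinkiewicz's rate in the strong law, on Lusin's theorem, and on an inductive construction of measures and sample sizes controlled in total variation. Theorem 2 uses Hoeffding's inequality, a diagonal choice of rates, and Lusin's theorem again. Wu and Santhanam [11] give another proof within a general theory of prediction. It splits the hypotheses into nested classes, finds tests with uniform error bounds on each class, and splices these tests together. Their converses use total variation estimates. Boeken, Skapinakis, Genin and Mooij [3] prove an $F_\sigma$ criterion for tests with open decision regions, and Leshem [8] gives an elementary test for the mean under finite variance.

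The proof below needs no rate of convergence for sample means, no exponential inequality, no splicing of tests and no approximation of tests by continuous functions. The inductive construction, which is the longest step in the original proof of Theorem 1, is replaced by one application of Baire's theorem (Lemma 4). That lemma and the reduction of Theorem 1 to Theorem 2 are the main contributions here.

Several ingredients are borrowed. Selecting the first closed set compatible with the data is the rule of [5], with antecedents in [4] and [7]. We use it in the single-list form of [8], where tests are also updated along a sparse sequence of times. Uniform laws on cubes, the threshold $1/3$ and the Hölder estimate come from [5]. Splitting hypotheses into countably many manageable classes, as in Lemma 3, is the theme of [11]. Open decision regions are combined with the portmanteau theorem in [6] and [3]. Moving the mean by a small distant mass goes back at least to Bahadur and Savage [1]. Sutherland [10], following [3], replaces a diagonal construction by a category argument in the problem of testing conditional independence.

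## 3. Topology of the mean.

We use two textbook facts about weak convergence (see [2]).

(a) If $h\ge0$ is lower semicontinuous on $(\mathbb R^d)^n$, then $\{\mu\in M:\int h\,d\mu^n\le c\}$ is closed. This is the portmanteau theorem together with the continuity of $\mu\mapsto\mu^n$, the $n$-fold product.

(b) Let $\{g_l\}_{l\ge1}$ be uniformly dense among the compactly supported continuous functions $\mathbb R^d\to[0,1]$. Then $M$ is metrized by
$$\rho(\mu,\nu)=\sum_{l\ge1}2^{-l}\left|\int g_l\,d\mu-\int g_l\,d\nu\right|.$$

The distance to the empty set is taken to be $+\infty$. The following two lemmas do not involve tests, and they account for the difference between $p>1$ and $p=1$.

**LEMMA 3.** *If $p>1$ and $B\subset\mathbb R^d$ is an $F_\sigma$-set, then $H(B,p)$ is an $F_\sigma$-subset of $M$.*

PROOF. By (a), $M_m=\{\mu:\int|x|^p\,d\mu\le m\}$ is closed. The truncation $T_R(x)=x\min(1,R/|x|)$ is bounded and continuous, and $|x-T_R(x)|\le|x|^p/R^{p-1}$. On $M_m$ the mean is therefore the uniform limit, as $R\to\infty$, of the continuous maps $\mu\mapsto\int T_R\,d\mu$, so it is continuous there. Hence $\{\mu\in M_m:\int x\,d\mu\in B\}$ is an $F_\sigma$-set. Take the union over integers $m\ge1$. $\square$

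Let $L^1$ be the Banach space of integrable $\mathbb R^d$-valued random variables on $[0,1]$ with Lebesgue measure. For $\xi\in L^1$, let $\mu_\xi$ be the law of $\xi+U$, where $U$ is independent of $\xi$ and uniform on $[-\frac12,\frac12]^d$. Then $\mu_\xi$ has mean $E\xi$ and a density bounded by $1$, which therefore lies in $L^2(\mathbb R^d)$. Also,
$$\xi_k\to\xi\ \text{ in probability}\quad\Longrightarrow\quad\mu_{\xi_k}\to\mu_\xi\ \text{ in }M.\tag{1}$$

**LEMMA 4.** *Let $z\in\mathbb R^d$, and let $F\subset M$ be an $F_\sigma$-set that contains $\mu_\xi$ whenever $E\xi=z$. Then there are $\xi\in L^1$ with $E\xi=z$ and $r>0$ such that $\mu_{\xi+v}\in F$ for every $v\in\mathbb R^d$ with $|v|<r$.*

PROOF. Write $F=\bigcup_iK_i$ with $K_i$ closed. By (1), the sets $\{\xi:\mu_\xi\in K_i\}$ are closed in $L^1$. They cover the complete metric space $\{\xi\in L^1:E\xi=z\}$, so by Baire's theorem one of them contains a ball of that space. That is, for some $i$, some $\xi$ with $E\xi=z$ and some $r>0$,
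$$\mu_{\xi+\eta}\in K_i\qquad\text{whenever }E\eta=0\text{ and }E|\eta|<2r.$$
For $|v|<r$, this applies to
$$\eta_k=v\,\bigl(1-k\,1_{[0,1/k]}\bigr),$$
since $E\eta_k=0$ and $E|\eta_k|\le2|v|$. But $\eta_k\to v$ in probability and $K_i$ is closed, so (1) gives $\mu_{\xi+v}\in K_i$. $\square$

## 4. Discernibility: Proofs.

We first deduce Theorem 1 from Theorem 2, and then prove Theorem 2 directly.

PROOF OF THEOREM 1. (i.1) Let $B_0\supset A_0$ and $B_1\supset A_1$ be disjoint $F_\sigma$-sets. By Lemma 3, $H(B_0,p)$ and $H(B_1,p)$ are disjoint $F_\sigma$-sets, and Theorem 2(i) applies.

(i.2) Suppose that $H(A_0,p)$ and $H(A_1,p)$ are discernible. Then so are their subfamilies $\{\mu_z:z\in A_j\}$, where $z$ is viewed as a constant random variable. By Theorem 2(ii), these lie in disjoint $F_\sigma$-sets. The preimages of those sets under the continuous map $z\mapsto\mu_z$ are disjoint $F_\sigma$-sets containing $A_0$ and $A_1$.

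(ii.1) If $G_0\supset A_0$ and $G_1\supset A_1$ are disjoint and open, guess $1$ exactly when the sample mean lies in $G_1$. This succeeds by the strong law of large numbers.

(ii.2) Suppose that $H(A_0,1)$ and $H(A_1,1)$ are discernible. By Theorem 2(ii), their subfamilies $\{\mu_\xi:E\xi\in A_j\}$ lie in disjoint $F_\sigma$-sets $F_j$. Given $z\in A_0$, apply Lemma 4 to $F_0$. For $|v|<r$, the law $\mu_{\xi+v}$ is in $F_0$ and hence not in $F_1$, so its mean $z+v$ is not in $A_1$. Thus every point of $A_0$ is at positive distance from $A_1$, and by symmetry the same holds with the sets exchanged. The disjoint open sets
$$G_j=\{x:\operatorname{dist}(x,A_j)<\operatorname{dist}(x,A_{1-j})\}$$
therefore contain $A_0$ and $A_1$, respectively. $\square$

PROOF OF THEOREM 2. (i) Let $L_n=n^{-1}\sum_{i\le n}\delta_{X_i}$, where the $X_i$ are i.i.d. with law $\mu$. Each $\int g_l\,dL_n$ has mean $\int g_l\,d\mu$ and variance at most $1/n$, so $E\rho(L_n,\mu)\le n^{-1/2}$. Hence $\sum_kk\,\rho(L_{k^6},\mu)$ has finite expectation, and
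$$k\,\rho(L_{k^6},\mu)\to0\quad\text{almost surely.}\tag{2}$$

Let $F_0\supset H_0$ and $F_1\supset H_1$ be disjoint $F_\sigma$-sets. List the closed sets that make them up in one sequence $K_1,K_2,\dots$, giving the label $j$ to those that come from $F_j$. For $k^6\le n<(k+1)^6$, let $f_n$ be the label of the first $K_i$ with
$$\rho(L_{k^6},K_i)<1/k,$$
and let $f_n=0$ if there is none. These tests are Borel, because $L_{k^6}$ depends continuously on the observations.

Suppose that $\mu\in H_j$, and let $K_s$ be the first set containing $\mu$. Its label is $j$. On the event (2), the displayed inequality holds for $i=s$ and all large $k$. For each of the finitely many $i<s$ it fails for all large $k$, since $\rho(L_{k^6},K_i)\to\rho(\mu,K_i)>0$. So $f_n=j$ eventually.

(ii) Let $\{f_n\}$ discern $H_0$ and $H_1$. By regularity of Lebesgue measure ([9], Chapter 2), there are open sets $V_{j,n}\supset\{f_n\ne j\}$ such that $V_{j,n}\setminus\{f_n\ne j\}$ has measure less than $n^{-n}$. Put
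$$F_j=\{\mu\in M:\ \mu^n(V_{j,n})\le\tfrac13\text{ for all large }n\}.$$
By (a), applied to the indicators of the $V_{j,n}$, these are $F_\sigma$-sets. They are disjoint because $V_{0,n}\cup V_{1,n}=(\mathbb R^d)^n$.

If $\mu\in H_j$ has density $\psi\in L^p$ and $1/p+1/q=1$, then the density of $\mu^n$ has $L^p$ norm $\|\psi\|_p^n$. Hölder's inequality gives
$$\mu^n(V_{j,n})\le\mu^n(f_n\ne j)+\bigl(\|\psi\|_p\,n^{-1/q}\bigr)^n.$$
The first term tends to $0$ by discernibility and bounded convergence, and the second because $q<\infty$. Hence $H_j\subset F_j$. $\square$

## 5. Extensions.

The supplements to the two theorems given in [5] follow from the same arguments.

*Countably many hypotheses.* The proof of Theorem 2 applies unchanged when $j$ ranges over a countable set. For disjointness in part (ii), note that $V_{j,n}\cup V_{j',n}$ is the whole space whenever $j\ne j'$.

*Finitely supported laws.* For necessity in Theorem 1(i), it is enough that the finitely supported laws with means in $A_0$ and in $A_1$ be discernible. Indeed, rounding each coordinate to the nearest integer turns $\mu_z$ into a finitely supported law with mean $z$. Applying the tests to rounded observations therefore discerns the families used in (i.2).

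*Other moment conditions.* In Theorem 1(i), $|x|^p$ may be replaced by $\lambda(|x|)$, for any Borel $\lambda:[0,\infty)\to(0,\infty)$ with $\lambda(t)/t\to\infty$. Necessity follows from the preceding paragraph. For sufficiency, let $\lambda_*$ be the largest lower semicontinuous function below $\lambda$. It is nonnegative, and $\lambda_*(t)/t\to\infty$. The proof of Lemma 3 goes through with $\lambda_*(|x|)$ in place of $|x|^p$, because for large $R$,
$$|x-T_R(x)|\le\lambda_*(|x|)\,\sup_{t>R}\frac{t}{\lambda_*(t)},$$
and the supremum tends to $0$. Passing from $\lambda$ to $\lambda_*$ only enlarges the hypotheses.

Finally, Dembo and Peres ask whether Theorem 2(ii) holds for arbitrary densities. Wu and Santhanam [11] report a positive answer under a continuity condition on the tests. For general Borel tests the answer is negative, by the method of Lemma 4. We have not found the following example in the literature.

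**PROPOSITION 5.** *Let $S\subset\mathbb R^d$ be closed and nowhere dense, with positive Lebesgue measure. Let $H_0$ and $H_1$ consist of the absolutely continuous laws with $\mu(S)=0$ and $\mu(S)>0$, respectively. Then $H_0$ and $H_1$ are discernible, but every $F_\sigma$-subset of $M$ that contains $H_0$ meets $H_1$.*

For example, $S$ may be the complement of a union of open balls of summable volumes, one centered at each rational point.

PROOF. To discern the two families, guess $1$ exactly when some observation so far has fallen in $S$.

Now let $H_0\subset\bigcup_iK_i$ with $K_i$ closed in $M$. Viewed as a set of densities, $H_0$ is a nonempty closed convex subset of $L^1(\mathbb R^d)$ of diameter at most $2$. Convergence of densities in $L^1(\mathbb R^d)$ implies convergence in $M$, so by Baire's theorem some $K_i$ contains a ball of $H_0$. Thus there are $\mu\in H_0$ and $t\in(0,1)$ such that
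$$(1-t)\mu+t\nu\in K_i\qquad\text{for all }\nu\in H_0.\tag{3}$$

Every point mass is a weak limit of uniform laws on small balls disjoint from $S$. Since $H_0$ is convex and finitely supported laws are dense in $M$, it follows that $H_0$ is dense in $M$. As $K_i$ is closed, (3) extends to all $\nu\in M$. Taking $\nu\in H_1$ gives an element of $K_i\cap H_1$. $\square$
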